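\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Uad}{\mathscr{U}_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A short proof of the Pontryagin principle]{A short proof of the Pontryagin minimum principle for the 2D nonlocal Cahn--Hilliard--Navier--Stokes equations}
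\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the minimum principle of Biswas, Dharmatti and Mohan for distributed control of the two-dimensional nonlocal Cahn--Hilliard--Navier--Stokes equations. The setting is theirs: constant viscosity and mobility, a regular potential and kernel, strong solutions, and a quadratic tracking cost. Three signs in their adjoint system are corrected. A single coercivity inequality gives both the unique solvability of the adjoint system and the Lipschitz dependence of the state on the control, and dominated convergence finishes the proof. The linearized system, higher order stability estimates and differentiability of the control-to-state map are not needed.
\end{abstract}

\keywords{Optimal control, nonlocal Cahn--Hilliard--Navier--Stokes system, Pontryagin principle, duality}
\subjclass[2010]{49K20, 35Q35, 76D55}
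\maketitle

\section{Introduction}

The nonlocal Cahn--Hilliard--Navier--Stokes system, written out in \eqref{state} below, models a mixture of two incompressible fluids at constant temperature. Its unknowns are a velocity $\bu$ and a relative concentration $\varphi$. The flow transports the concentration, which acts back on the flow through the capillary force $\mu\nabla\varphi$. The chemical potential $\mu=a\varphi-J*\varphi+F'(\varphi)$ is built from an interaction kernel $J$ and a double well potential $F$. The equation for $\varphi$ is therefore quasilinear and of second order, with diffusion coefficient $a+F''(\varphi)$.

Weak solutions were constructed by Colli, Frigeri and Grasselli \cite{CFG}. In two dimensions, Frigeri, Grasselli and Krej\v{c}\'{\i} \cite{FGK} obtained global strong solutions, and Frigeri, Gal and Grasselli \cite{FGG} proved that weak solutions are unique.

First order optimality conditions for control by a body force were found by Frigeri, Rocca and Sprekels \cite{FRS}, who also allow a variable viscosity. They prove a stability estimate for $\varphi$ in $L^2(0,T;H^2)$, solve the linearized system, show that the control-to-state map is differentiable, and then pass to the adjoint system. Degenerate mobilities are treated through the linearized system in \cite{FGS}. The Pontryagin minimum principle is the main result of Biswas, Dharmatti and Mohan \cite[Theorem 3.6]{BDM}. Their proof follows the same route as \cite{FRS}, and its longest step is the G\^ateaux differentiability of the state. In \cite{BDM2} the same authors use Ekeland's variational principle for a different cost.

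In this paper we prove \cite[Theorem 3.6]{BDM} directly, including the existence and uniqueness of the adjoint state (Theorem \ref{main}). As there, the domain is two-dimensional and the viscosity and mobility are constant. Our regularity hypotheses, listed in Assumption \ref{ass}, are implied by theirs. Three signs in the adjoint system printed in \cite{BDM} have to be corrected; see Remark \ref{signs}.

The difference of two states solves a linear equation exactly. We write this equation so that no derivative falls on its diffusion coefficient, which then only has to be bounded above and away from zero. One coercivity inequality, \eqref{garding}, shows that the transposed equation is well posed. When the two states coincide, the transposed equation is the adjoint system. When they differ, it bounds their difference by duality. The error in the expansion of the cost is this difference times a factor that tends to zero by dominated convergence. Apart from standard facts on Sobolev spaces, we quote only Lions' theorem for linear parabolic problems and the existence of a unique strong solution with its a priori bound. No estimate for a difference of solutions is quoted.

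The general ideas are known. Ito, Kunisch and Peichl \cite{IKP} showed, in shape optimization, that Lipschitz dependence of the state can suffice to differentiate a cost. Transposed equations with mean value coefficients are the basis of duality proofs of uniqueness for nonlinear diffusion \cite{Vaz} and of Sturm's averaged adjoint method \cite{Stu}. Expressing the increment of the cost through the Hamiltonian is a classical way to Pontryagin's principle; see \cite{RZ} for semilinear parabolic equations. For the present system, \eqref{garding} is a dual form of the estimate behind continuous dependence in \cite[Theorem 2]{FGK}. Also, \cite[Section 4]{BDM} pairs a difference of states with the adjoint state, but only to get second order conditions once the first order condition is known. Our contribution is to combine these ideas so that one inequality replaces the separate stability, linearization, remainder and adjoint estimates.

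Section \ref{sec2} fixes the setting and states the two quoted theorems. Section \ref{sec3} solves the adjoint system and proves the minimum principle.

\section{Mathematical Formulation}\label{sec2}

\subsection{Governing Equations}
Let $\Omega\subset\R^2$ be a bounded smooth domain with outer normal $\bn$, let $T,\nu>0$, and put $Q=\Omega\times(0,T)$. The state $(\bu,\varphi)$ associated with a control $U$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
&\varphi_t+\bu\cdot\nabla\varphi=\Delta\mu,\qquad \mu=a\varphi-J*\varphi+F'(\varphi)&&\text{in }Q,\\
&\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi=\mu\nabla\varphi+\bh+U,\qquad \dv\bu=0&&\text{in }Q,\\
&\partial_{\bn}\mu=0,\qquad \bu=0&&\text{on }\partial\Omega\times(0,T),\\
&\bu(0)=\bu_0,\qquad\varphi(0)=\varphi_0&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $\pi$ is the pressure, $\bh$ is a given force, $(J*\varphi)(x)=\int_\Omega J(x-x')\varphi(x')\dd x'$, and $a=J*1$.

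\subsection{Functional Setting}
Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $H^2_N=\{\eta\in H^2(\Omega):\partial_{\bn}\eta=0\}$. Let $\Vd$ be the space of divergence free fields in $H^1_0(\Omega;\R^2)$, with norm $\|\nabla\bv\|$, and let $\Gd$ be its closure in $L^2(\Omega;\R^2)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, whatever the number of components, and $\langle\cdot,\cdot\rangle$ for duality pairings. We use the Hilbert spaces
\[
\X=\Vd\times H,\qquad \Y=\Gd\times V,\qquad \Z=\Vd\times H^2_N .
\]
States are denoted by $y=(\bu,\varphi)$, their increments by $w=(\bv,\psi)\in\X$, and adjoint variables by $z=(\bp,\eta)\in\Z$. The $L^2$ product gives the embeddings $\X\subset\Gd\times H\subset\X'$.

By elliptic regularity for the Neumann problem,
\[
\Lambda(\bp,\eta):=(\bp,\eta-\Delta\eta)
\]
is an isomorphism of $\Z$ onto $\X$, and we set $\|z\|_{\Z}=\|\Lambda z\|_{\X}$. The space $\Z$ is dense in $\Y$, and Green's formula reads
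\begin{equation}\label{green}
(z,\zeta)_{\Y}=(z,\Lambda\zeta),\qquad z\in\Y,\ \zeta\in\Z.
\end{equation}
Ladyzhenskaya's inequality $\|g\|_{L^4}^2\le C\|g\|\|g\|_{H^1}$, applied to $\bp$, $\eta$ and $\nabla\eta$, gives
\begin{equation}\label{lady}
|z|_4:=\|\bp\|_{L^4}+\|\eta\|_{W^{1,4}}\le C\|z\|_{\Y}^{1/2}\|z\|_{\Z}^{1/2}.
\end{equation}

The following theorem holds for any continuous and dense embedding $\Z\subset\Y$ of separable Hilbert spaces. We state it backward in time.

\begin{theorem}[J.-L.~Lions; Chapter 3 of \cite{LM}, Theorem 10.9 of \cite{Bre}]\label{lions}
Let $\mathfrak a(t;\cdot,\cdot)$ be bilinear forms on $\Z$, measurable in $t$ and bounded uniformly in $t$. Suppose that $\mathfrak a(t;z,z)\ge\alpha\|z\|_{\Z}^2-\beta\|z\|_{\Y}^2$ with $\alpha>0$, $\beta\geq0$. Embed $\Y$ in $\Z'$ by its scalar product. Then for each $g\in L^2(0,T;\Z')$ there is exactly one $z\in L^2(0,T;\Z)\cap H^1(0,T;\Z')\subset C([0,T];\Y)$ with
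\[
-\frac{\mathrm d}{\mathrm dt}(z,\zeta)_{\Y}+\mathfrak a(t;z,\zeta)=\langle g,\zeta\rangle\quad\text{for all }\zeta\in\Z,\qquad z(T)=0.
\]
\end{theorem}

Testing with $z$ and using Gronwall's lemma gives the usual bound
\begin{equation}\label{lionsbound}
\|z\|^2_{C([0,T];\Y)}\le\alpha^{-1}e^{2\beta T}\|g\|^2_{L^2(0,T;\Z')}.
\end{equation}

\subsection{Linear and Nonlinear Operators}
Let $J\in W^{1,1}(\R^2)$. By Young's inequality for convolutions, $a\in W^{1,\infty}(\Omega)$, and the linear maps $\psi\mapsto\nabla J*\psi$ and
\[
K\psi:=\tfrac12\psi\nabla a-\nabla J*\psi
\]
are bounded on $L^2$ and on $L^4$. The convective and capillary terms of \eqref{state} will be collected in the trilinear form
\[
N(y,w;z):=\big((\bu\cdot\nabla)\bv+\psi K\varphi,\bp\big)-(\psi\bu,\nabla\eta).
\]
H\"older's inequality with exponents $4,2,4$ and the embedding $\Vd\subset L^4$ give
\begin{equation}\label{Nbound}
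\begin{aligned}
|N(y,w;z)|&\le C\|y\|_{L^4}\|w\|_{\X}|z|_4,\\
|N(w,y;z)|&\le C\big(\|\nabla\bu\|+\|\varphi\|_{L^4}\big)\|w\|_{\X}|z|_4.
\end{aligned}
\end{equation}

\subsection{Existence and Uniqueness of the Governing Equations}
The following hypotheses are in force from now on.

\begin{assumption}\label{ass}
The data satisfy:
\begin{enumerate}
\item $J\in W^{2,1}(\R^2)$ is even, and $a\ge0$.
\item $F\in C^4(\R)$, and there are $C_0,\dots,C_4,\kappa>0$ and $r\in(1,2]$ such that
\[
F''(s)+a(x)\ge\max\{C_0,\ C_1|s|^{2\kappa}-C_2\},\qquad |F'(s)|^r\le C_3|F(s)|+C_4
\]
for all $s\in\R$ and a.e.\ $x\in\Omega$.
\item $\bu_0\in\Vd$, $\varphi_0\in H^2(\Omega)$ and $\bh\in L^2(0,T;\Gd)$.
\end{enumerate}
\end{assumption}

All of these are assumed for the minimum principle in \cite{BDM}, where moreover $F\in C^5(\R)$. From the theory of the state equation we need only the following.

\begin{theorem}[Global Strong Solution; Theorem 2 of \cite{FGK}, Theorem 1 of \cite{FRS}]\label{strong}
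For each $U\in L^2(0,T;\Gd)$, system \eqref{state} has a unique strong solution $y_U=(\bu_U,\varphi_U)$. It satisfies
\[
y_U\in L^\infty(0,T;\Vd\times V)\cap H^1(0,T;\Gd\times H).
\]
For each $R>0$ there is a constant $M$, depending only on $R$ and the data, such that
\begin{equation}\label{apriori}
\|\bu_U\|_{L^\infty(0,T;\Vd)}+\|\varphi_U\|_{L^\infty(Q)}\le M\quad\text{whenever }\|U\|_{L^2(0,T;\Gd)}\le R.
\end{equation}
\end{theorem}

The bound \eqref{apriori} is contained in \cite[(2.15)]{FRS}; see also \cite[(2.14), (3.8)]{FGK}.

Test the equations for $\bu$ and $\varphi$ with the components of $z=(\bp,\eta)\in\Z$ and add. Since $\partial_{\bn}\eta=0$ and
\[
\mu\nabla\varphi=\nabla\Big(F(\varphi)+\tfrac12a\varphi^2-\varphi\,(J*\varphi)\Big)-\varphi K\varphi ,
\]
the state $y=y_U$ satisfies, for a.e.\ $t$ and all $z\in\Z$,
\begin{equation}\label{weak}
(y_t,z)+\nu(\nabla\bu,\nabla\bp)-\big(a\varphi+F'(\varphi),\Delta\eta\big)-(\nabla J*\varphi,\nabla\eta)+N(y,y;z)=(\bh+U,\bp).
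\end{equation}

\section{Optimal Control Problem}\label{sec3}

Let $y_d=(\bu_d,\varphi_d)\in L^2(0,T;\Gd\times H)$ be a target and let $\Uad=L^2(0,T;\Gd)$. The problem is
\begin{equation}\label{OCP}\tag{OCP}
\min_{U\in\Uad}\mathcal J(U),\qquad \mathcal J(U):=\frac12\int_0^T\big(\|y_U-y_d\|^2+\|U\|^2\big)\dd t.
\end{equation}
A minimizer together with its state is called an \emph{optimal triplet}. Our result applies to every optimal triplet, in particular to the one constructed in \cite[Theorem 3.4]{BDM}.

Fix $U^*\in\Uad$, not necessarily optimal, with state $y^*=(\bu^*,\varphi^*)$, and fix any $R>\|U^*\|_{\Uad}$. We consider controls with $\|U\|_{\Uad}\le R$. Constants may depend on $R$ and the data, but not on $U$ or $t$.

\subsection{The Adjoint System}
The adjoint system at $y^*$ is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&-\bp_t-\nu\Delta\bp+(\bp\cdot\nabla^T)\bu^*-(\bu^*\cdot\nabla)\bp+\eta\nabla\varphi^*+\nabla q=\bu^*-\bu_d,\\
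&-\eta_t-\big(a+F''(\varphi^*)\big)\Delta\eta+J*\Delta\eta-\bu^*\cdot\nabla\eta\\
&\qquad\quad+J*(\bp\cdot\nabla\varphi^*)-(\nabla J*\varphi^*)\cdot\bp+\varphi^*\nabla a\cdot\bp=\varphi^*-\varphi_d,\\
&\dv\bp=0,\qquad \bp|_{\partial\Omega}=0,\qquad\partial_{\bn}\eta|_{\partial\Omega}=0,\qquad \bp(T)=0,\qquad\eta(T)=0,
\end{aligned}
\right.
\end{equation}
where $((\bp\cdot\nabla^T)\bu)_i=\sum_jp_j\partial_iu_j$. As in \cite{BDM}, a \emph{weak solution} is a pair $z=(\bp,\eta)\in L^\infty(0,T;\Y)\cap L^2(0,T;\Z)$ that satisfies the first equation tested with $\bv\in\Vd$, the second tested with $\psi\in H$, and the final conditions in the weak sense.

\begin{remark}\label{signs}
In the arXiv text of \cite{BDM}, the terms $(\bp\cdot\nabla^T)\bu^*$, $(\bu^*\cdot\nabla)\bp$ and $\eta\nabla\varphi^*$ are printed with the opposite signs. The integration by parts in the proof given there requires the signs in \eqref{adj}, as \eqref{parts} below shows. We therefore treat the printed signs as misprints and prove the theorem for \eqref{adj}. The rest of the system is unchanged.
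\end{remark}

We solve \eqref{adj} as one member of a family of problems indexed by $U$. Put
\[
w_U=(\bv_U,\psi_U):=y_U-y^*,\qquad c_U:=a+\int_0^1F''(\varphi^*+s\psi_U)\dd s .
\]
By Assumption \ref{ass} and \eqref{apriori}, we have $C_0\le c_U\le C$ a.e.\ in $Q$. For $w\in\X$ and $z\in\Z$ define the time dependent bilinear form
\[
B_U(w,z):=\nu(\nabla\bv,\nabla\bp)-(c_U\psi,\Delta\eta)-(\nabla J*\psi,\nabla\eta)+N(y_U,w;z)+N(w,y^*;z).
\]
Since $c_U\psi_U=a\psi_U+F'(\varphi_U)-F'(\varphi^*)$ and $N$ is trilinear, the difference of the equations \eqref{weak} for $U$ and $U^*$ is exactly
\begin{equation}\label{diff}
(\partial_tw_U,z)+B_U(w_U,z)=(U-U^*,\bp)\quad\text{for all }z\in\Z,\qquad w_U(0)=0.
\end{equation}

\begin{theorem}[Existence and Uniqueness of Adjoint States]\label{adjoint}
For each $f\in L^2(0,T;\X')$ there is exactly one $z\in L^2(0,T;\Z)\cap H^1(0,T;\X')$ such that
\begin{equation}\label{dual}
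-\langle z_t,w\rangle+B_U(w,z)=\langle f,w\rangle\quad\text{for a.e.\ $t$ and all }w\in\X,\qquad z(T)=0.
\end{equation}
It belongs to $C([0,T];\Y)$, and
\begin{equation}\label{dualbound}
\|z\|_{C([0,T];\Y)}\le C\|f\|_{L^2(0,T;\X')}.
\end{equation}
For $U=U^*$ and $f=y^*-y_d$, this $z$ is the unique weak solution of \eqref{adj}.
\end{theorem}

\begin{proof}
Add and subtract $(c_U\psi,\eta)$ in the definition of $B_U$. By \eqref{Nbound} and \eqref{apriori},
\[
\big|B_U(w,z)-\nu(\nabla\bv,\nabla\bp)-(c_U\psi,\eta-\Delta\eta)\big|\le C\|w\|_{\X}|z|_4.
\]
In particular, $B_U$ is bounded on $\X\times\Z$. Take $w=\Lambda z$, that is, $\bv=\bp$ and $\psi=\eta-\Delta\eta$. Then \eqref{lady} and Young's inequality give
\begin{equation}\label{garding}
B_U(\Lambda z,z)\ge\min\{\nu,C_0\}\|z\|_{\Z}^2-C\|z\|_{\Z}^{3/2}\|z\|_{\Y}^{1/2}\ge\alpha\|z\|_{\Z}^2-\beta\|z\|_{\Y}^2,
\end{equation}
with $\alpha=\frac12\min\{\nu,C_0\}$ and with $\beta$ independent of $U$ and $t$.

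By \eqref{green}, the substitution $w=\Lambda\zeta$ turns \eqref{dual} into the problem of Theorem \ref{lions} with
\[
\mathfrak a(t;z,\zeta)=B_U(\Lambda\zeta,z),\qquad\langle g,\zeta\rangle=\langle f,\Lambda\zeta\rangle .
\]
As $\Lambda$ is an isometry of $\Z$ onto $\X$, the two problems and their solution classes are the same, and $\|g\|_{\Z'}=\|f\|_{\X'}$. Theorem \ref{lions} and \eqref{lionsbound} now give existence, uniqueness, continuity and \eqref{dualbound}.

Let $U=U^*$ and $f=y^*-y_d$. Then $c_{U^*}=a+F''(\varphi^*)$ and
\[
\psi K\varphi^*+\varphi^*K\psi=\psi\,(\varphi^*\nabla a-\nabla J*\varphi^*)-\varphi^*(\nabla J*\psi).
\]
Since $J$ is even, $\partial_{\bn}\eta=0$, and $\bu^*,\bv,\bp\in\Vd$, integration by parts gives
\begin{equation}\label{parts}
\begin{aligned}
\big((\bv\cdot\nabla)\bu^*+(\bu^*\cdot\nabla)\bv,\bp\big)&=\big(\bv,(\bp\cdot\nabla^T)\bu^*-(\bu^*\cdot\nabla)\bp\big),\\
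-(\varphi^*\bv,\nabla\eta)&=(\bv,\eta\nabla\varphi^*),\\
-(\nabla J*\psi,\nabla\eta)&=(\psi,J*\Delta\eta),\\
-\big(\varphi^*(\nabla J*\psi),\bp\big)&=\big(\psi,J*(\bp\cdot\nabla\varphi^*)\big).
\end{aligned}
\end{equation}
Thus \eqref{dual} is the sum of the two equations of \eqref{adj} tested with $\bv$ and $\psi$, and $z$ is a weak solution. Conversely, any weak solution has $z_t\in L^2(0,T;\X')$, by its equation and the boundedness of $B_{U^*}$. It is therefore the solution of \eqref{dual}.
\end{proof}

\subsection{Pontryagin Minimum Principle}
Let $(\bp,\eta)$ be the weak solution of \eqref{adj}. Up to terms that do not contain the control, the Hamiltonian of \eqref{OCP} is
\[
\mathscr H(t,W):=\tfrac12\|W\|^2+(\bp(t),W)=\tfrac12\|W+\bp(t)\|^2-\tfrac12\|\bp(t)\|^2,\qquad W\in\Gd .
\]

\begin{theorem}[Pontryagin Minimum Principle]\label{main}
Let Assumption \ref{ass} hold, and let $(\bu^*,\varphi^*,U^*)$ be an optimal triplet for \eqref{OCP}. Then \eqref{adj} has a unique weak solution $(\bp,\eta)$. For a.e.\ $t\in[0,T]$ we have $U^*(t)=-\bp(t)$ and
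\begin{equation}\label{pmp}
\tfrac12\|U^*(t)\|^2+(\bp(t),U^*(t))\le\tfrac12\|W\|^2+(\bp(t),W)\quad\text{for all }W\in\Gd.
\end{equation}
\end{theorem}

\begin{proof}
Existence and uniqueness of $(\bp,\eta)$ were shown in Theorem \ref{adjoint}. Apply Lemma \ref{expansion} below to $U=U^*-\lambda(U^*+\bp)$. As $\lambda\downarrow0$,
\[
0\le\mathcal J(U)-\mathcal J(U^*)=\frac{(1-\lambda)^2-1}{2}\int_0^T\|U^*+\bp\|^2\dd t+o(\lambda).
\]
Dividing by $\lambda$ and passing to the limit, we get $U^*=-\bp$ a.e. Since $-\bp(t)$ minimizes $\mathscr H(t,\cdot)$, this proves \eqref{pmp}.
\end{proof}

\begin{lemma}[Expansion of the Cost]\label{expansion}
Put $\delta_U=\|U-U^*\|_{L^1(0,T;\Gd)}$. As $\delta_U\to0$ with $\|U\|_{\Uad}\le R$,
\[
\mathcal J(U)-\mathcal J(U^*)=\int_0^T\big(\mathscr H(t,U(t))-\mathscr H(t,U^*(t))\big)\dd t+o(\delta_U).
\]
\end{lemma}

\begin{proof}
Let $z=(\bp,\eta)$ be, for the moment, any element of $L^2(0,T;\Z)\cap H^1(0,T;\X')$ with $z(T)=0$. Both $z$ and $w_U$ lie in $L^2(0,T;\X)\cap H^1(0,T;\X')$. We may therefore test \eqref{diff} with $z(t)$ and integrate by parts in time:
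\begin{equation}\label{key}
\int_0^T\big(-\langle z_t,w_U\rangle+B_U(w_U,z)\big)\dd t=\int_0^T(\bp,U-U^*)\dd t .
\end{equation}
We use this identity twice.

First let $z$ solve \eqref{dual} with an arbitrary $f$. The left side of \eqref{key} is $\int_0^T\langle f,w_U\rangle\dd t$. By \eqref{dualbound}, the right side is at most $C\delta_U\|f\|_{L^2(0,T;\X')}$. Hence
\begin{equation}\label{lip}
\|w_U\|_{L^2(0,T;\X)}\le C\delta_U.
\end{equation}

Next let $z$ be the solution of \eqref{adj}, which does not depend on $U$. It satisfies $-\langle z_t,w_U\rangle=(y^*-y_d,w_U)-B_{U^*}(w_U,z)$, so \eqref{key} becomes
\[
\int_0^T(y^*-y_d,w_U)\dd t=\int_0^T(\bp,U-U^*)\dd t+E_U,
\]
where
\[
E_U=\int_0^T(B_{U^*}-B_U)(w_U,z)\dd t=\int_0^T\Big[\big(\psi_U,(c_U-c_{U^*})\Delta\eta\big)-N(w_U,w_U;z)\Big]\dd t .
\]
Expanding $\|y_U-y_d\|^2=\|(y^*-y_d)+w_U\|^2$ in the cost, we obtain
\[
\mathcal J(U)-\mathcal J(U^*)=\int_0^T\big(\mathscr H(t,U)-\mathscr H(t,U^*)\big)\dd t+\frac12\int_0^T\|w_U\|^2\dd t+E_U .
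\]
The middle term is $O(\delta_U^2)$ by \eqref{lip}. For the last term, \eqref{Nbound}, the Cauchy--Schwarz inequality and \eqref{lip} give
\begin{equation}\label{error}
|E_U|\le C\delta_U\left(\int_Q|c_U-c_{U^*}|^2|\Delta\eta|^2\dd x\dd t+\int_0^T\|w_U\|_{L^4}^2\,|z|_4^2\dd t\right)^{1/2}.
\end{equation}

The functions $|\Delta\eta|^2$ and $|z|_4^2$ are fixed and integrable. The factors $|c_U-c_{U^*}|$ and $\|w_U\|_{L^4}$ are uniformly bounded, by \eqref{apriori}. By \eqref{lip} they tend to zero in measure as $\delta_U\to0$. For the first factor this is because $F''$ is uniformly continuous on $[-M,M]$. For the second it is because $\|\bv_U\|_{L^4}\le C\|\nabla\bv_U\|$ and $\|\psi_U\|_{L^4}^2\le2M\|\psi_U\|$. By dominated convergence both integrals in \eqref{error} tend to zero, and so $E_U=o(\delta_U)$.
\end{proof}

\begin{remark}
Lemma \ref{expansion} also covers pointwise constraints, convex or not. Let $S\subset\Gd$ be any set, and let $U^*$ minimize $\mathcal J$ among the controls in $\Uad$ with values in $S$ for a.e.\ $t$. Let $t\in(0,T)$ be a Lebesgue point of $\|U^*(\cdot)\|$ and of $\mathscr H(\cdot,U^*(\cdot))$. Given $W\in S$, take $U=W$ on $(t,t+\varepsilon)$ and $U=U^*$ elsewhere. Then $\delta_U=O(\varepsilon)$, and $\|U\|_{\Uad}\le R$ for small $\varepsilon$. Divide the expansion by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\bp\in C([0,T];\Gd)$, we get $\mathscr H(t,U^*(t))\le\mathscr H(t,W)$ for every $W\in S$.
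\end{remark}

\begin{remark}
Most of Assumption \ref{ass} serves only to quote Theorem \ref{strong}. Given the conclusion of that theorem, the only properties of $J$ and $F$ used above are that $J\in W^{1,1}(\R^2)$ is even, that $F\in C^2(\R)$, and that $a+F''\ge C_0>0$.
\end{remark}

\end{document}
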